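# Geometric Bounds for the Slowdown of Averaging Algorithms with a Fluctuating Perron Vector

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how slow an averaging algorithm can become when its Perron vector undergoes small but arbitrarily fast fluctuations. Consider a reversible stochastic matrix whose diagonal entries are bounded below by a constant. At each step, an adversary replaces it with a reversible matrix whose Perron vector and conductances carry small relative errors $\varepsilon$ and $\delta$, respectively. We show that the exponential slowdown is bounded in terms of the *product* $\varepsilon\delta$. Up to factors polynomial in the parameters of the network, the convergence time is at most $e^{O(\varepsilon\delta\sqrt R)}$, where $R$ is the resistance diameter, and at most $\pi_{\min}^{-O(\varepsilon\delta/\sqrt\lambda)}$, where $\lambda$ is the spectral gap.

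Conversely, on every such network of diameter $D$, alternating two matrices forces a convergence time of order at least $\pi_{\min}e^{\varepsilon\delta D/3}$. Both upper bounds are attained, up to polynomial factors and constants in the exponent. In the same sense, the worst case is $e^{\Theta(\varepsilon\delta D)}$ on tori of fixed dimension, and $e^{\Theta(\varepsilon\delta n)}$ for the Lazy Metropolis algorithm over all graphs with $n$ agents.

Finally, we allow links to be rewired, keeping only the bounds on the diagonal, the Perron vector and the spectral gap. The worst-case exponent then grows to $\varepsilon^2/\lambda$, up to a factor $\log(1/\pi_{\min})$.

## 1 Introduction

Averaging algorithms let agents agree on a value using only local exchanges, even in a network that changes over time. Their speed is well understood when all the stochastic matrices of an execution have the same Perron vector: convergence is then controlled by the spectral gaps, and so by the geometry of the network [3]. When the Perron vector varies, convergence may take exponential time [12].

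An exactly constant Perron vector is a fragile requirement, since any drift in link qualities or in the gains used by the agents may break it. The subject of this paper is the price of satisfying it only approximately.

### 1.1 Network model and averaging algorithms

Each of $n\ge2$ agents holds a real value. An execution of an averaging algorithm has the form
$$x(t)=A(t)\,x(t-1),\qquad t\ge1,$$
where the matrices $A(t)$ are stochastic. Disagreement is measured by $\mathrm N(x)=\max_ix_i-\min_ix_i$. The *convergence time* of the sequence $(A(t))$ is the least integer $T$ such that
$$\mathrm N\big(A(t+T)\cdots A(t+1)\,x\big)\le \mathrm N(x)/2\qquad\text{for all }t\ge0,\ x\in\mathbb R^n .$$
The convergence rate of every execution is then at most $2^{-1/T}$.

A reversible matrix is described by the *masses* of the agents, which form its Perron vector $\pi$, and by the symmetric *conductances* $\pi_iP_{ij}$ of the links. We fix a reversible matrix $P$ with diagonal entries at least $a>0$. At each step, the masses may deviate from those of $P$ by a relative error $\varepsilon$, and the conductances by a relative error $\delta$. Consecutive steps need not be related in any way. We write $T^*(P;\varepsilon,\delta)$ for the worst convergence time over all such sequences.

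### 1.2 Contribution

Our main result is the following two-sided estimate. There are constants $\eta,C>0$, depending only on $a$, such that for all $0<\varepsilon,\delta\le\eta$,
$$\frac{\pi_{\min}}{25}\,e^{\varepsilon\delta D/3}\ \le\ T^*(P;\varepsilon,\delta)\ \le\ C\min\Big\{R^9\,e^{C\varepsilon\delta\sqrt R},\ \ \lambda^{-6}\,\pi_{\min}^{-C(1+\varepsilon\delta/\sqrt\lambda)}\Big\}.\tag{1}$$
Here $D$, $R$ and $\lambda$ are the diameter, the resistance diameter and the spectral gap of $P$, and $\pi_{\min}$ is its smallest mass.

The upper bound covers the regime in which convergence really is exponentially slow, and it gives the right order of the exponent there. The first term is attained on rings and the second on biased paths, up to polynomial factors and constants in the exponent. For the Lazy Metropolis algorithm on an arbitrary connected graph, (1) gives $n^{O(1)}e^{O(\varepsilon\delta n)}$. On a torus of fixed dimension, we show that the diameter is the exact parameter. In particular, convergence on tori is polynomial for all fluctuations if and only if $\varepsilon\delta=O(\log n/D)$.

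The difficulty is that a slow execution drifts exponentially far from $\pi$, so no fixed Euclidean norm follows it closely. We therefore estimate the vector $g^2/x(t)$, where $g$ is an eigenvector of $P$ on a subset of the agents. This vector satisfies a linear inequality, and we control the matrices in that inequality by a combination of two Lyapunov functions. The first is insensitive to conductances and the second to masses, which is why only $\varepsilon\delta$ appears.

Our second result shows that a fixed set of links matters. Suppose that the graphs change arbitrarily, with diagonal entries at least $a$, spectral gaps at least $\lambda$, and Perron vectors within a factor $1\pm\varepsilon$ of $\pi$, where $\varepsilon\le a/2$. The convergence time is then at most $C\lambda^{-1}\pi_{\min}^{-C(1+\varepsilon^2/\lambda)}$, and we construct executions that need time $e^{\Omega(\varepsilon^2/\lambda)}$.

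We have not optimized the polynomial factors. For a general individual graph the two sides of (1) need not match, and we do not determine the exact exponent.

**Related work.** Our starting point is Charron-Bost's bound for a time-varying Perron vector [3, Section 5.3]. It multiplies the rate by a factor that depends on the ratios of consecutive Perron vectors. For fast fluctuations, it is thus informative only when $\varepsilon=O(\lambda)$. Exponential lower bounds with large changes of degrees appear in [1, 12], and polynomial bounds with a constant Perron vector in [3, 12, 16].

Saloff-Coste and Zúñiga [15, Problems 4.1 and 4.2] asked how time-dependent perturbations of a Markov chain affect its merging time. Their method assumes that the successive laws remain comparable to $\pi$. The method of Nedić and Liu [11] likewise relies on lower bounds for these laws, and Moumeni [10] treats non-decreasing masses. Huang [6] showed that bounded fluctuations on a path can produce an exponential merging time; see also Huang and Kumagai [7]. This is the closest precedent for our lower bound. We know of no earlier upper bound that gives the order of the exponent as a function of the amplitudes.

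That both masses and conductances must vary to create a current is known in statistical physics as the no-pumping theorem [4, 13]. Our lower bound follows the idea of Raz, Subaşı and Jarzynski [14] of prescribing a periodic law and then solving for the rates. The upper bound borrows the ground state transform, the negative powers and logarithms of Moser [9], and Chebyshev polynomials in the manner of Carne [2]. The energy in Section 4.1 is a discrete version of the usual $H^1$ energy for parabolic equations.

## 2 Preliminaries on stochastic matrices

### 2.1 Notation

Let $[n]=\{1,\dots,n\}$. Products, quotients and inequalities of vectors are taken entrywise. For a positive probability vector $\pi$, we set $\langle x,y\rangle=\sum_i\pi_ix_iy_i$ and $\ell=\log(1/\pi_{\min})\ge\log2$. The associated norm satisfies
$$\|x\|\le\|x\|_\infty\le\pi_{\min}^{-1/2}\|x\|.\tag{2}$$

We fix $a\in(0,1/2]$. The letter $C$ and the notation $O(\cdot)$ refer to constants that depend only on $a$. The matrix $P$ is stochastic, irreducible and reversible, with Perron vector $\pi$ and with $P_{ii}\ge a$ for all $i$. Its conductances are $c_{ij}=\pi_iP_{ij}$ for $i\ne j$, and $D$ is the diameter of its graph.

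For any symmetric family of real numbers $b=(b_{ij})_{i\neq j}$, let
$$(L_bx)_i=\frac1{\pi_i}\sum_{j\ne i}b_{ij}(x_i-x_j),\qquad \mathcal Q_b(x)=\langle x,L_bx\rangle=\frac12\sum_{i\ne j}b_{ij}(x_i-x_j)^2 .$$
We write $L=L_c=I-P$ and $\mathcal Q=\mathcal Q_c$. By Gershgorin's theorem,
$$0\le\mathcal Q(x)\le(2-2a)\|x\|^2.\tag{3}$$
The spectral gap $\lambda$ is the least nonzero eigenvalue of $L$.

For $S\subseteq[n]$, we identify $\mathbb R^S$ with the vectors that vanish outside $S$. For $w\in\mathbb R^S$, the restriction of $Lw$ to $S$ is denoted by $L_Sw$. The operator $L_S$ is self-adjoint, and $\langle w,L_Sw\rangle=\mathcal Q(w)$.

### 2.2 Fluctuations of a reversible matrix

A stochastic matrix $A$ is an *$(\varepsilon,\delta)$-fluctuation* of $P$ if there are a vector $m$ and a symmetric family $c'$ such that, for all $i\neq j$,
$$A_{ij}=\frac{c'_{ij}}{m_i},\qquad |m_i-\pi_i|\le\varepsilon\pi_i,\qquad |c'_{ij}-c_{ij}|\le\delta c_{ij}.$$
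Then $A$ is reversible, its Perron vector is proportional to $m$, and
$$A=I-M^{-1}L_{c'},\qquad M=\operatorname{diag}(M_i),\quad M_i=m_i/\pi_i .$$
If $\varepsilon,\delta\le a/2$, then $(1+\delta)(1-a)<1-\varepsilon$. In that case every such pair $(m,c')$ defines a stochastic matrix with a positive diagonal.

The quantity $T^*(P;\varepsilon,\delta)$ is the supremum of the convergence times of all sequences of $(\varepsilon,\delta)$-fluctuations of $P$.

### 2.3 A ground state formula

**Proposition 1.** *Let $g\ge0$ be positive on $S$. Let $w\in\mathbb R^S$, and let $f=w/g$ on $S$ and $f=0$ elsewhere. For every symmetric family $b$,*
$$\mathcal Q_b(w)-\sum_{i\in S}\pi_i\frac{(L_bg)_i}{g_i}\,w_i^2=\frac12\sum_{i\ne j}b_{ij}\,g_ig_j(f_i-f_j)^2 .$$

*Proof.* We have $w=gf$. By the symmetry of $b$, the sum over $S$ equals $\frac12\sum_{i\ne j} b_{ij}(g_i-g_j)(g_if_i^2-g_jf_j^2)$. It remains to observe that
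$$(g_if_i-g_jf_j)^2-(g_i-g_j)(g_if_i^2-g_jf_j^2)=g_ig_j(f_i-f_j)^2.\qquad\square$$

## 3 The hitting exponent of a reversible stochastic matrix

Let $\tau_o$ be the hitting time of the agent $o$ by the Markov chain with matrix $P$. For $\nu>0$, define
$$g^o_i=\mathbb E_i\big[(1+\nu)^{-\tau_o}\big],\qquad \omega(\nu)=\max_{i,o}\,\log(1/g^o_i).$$
We call $\omega$ the *hitting exponent* of $P$. It is non-decreasing in $\nu$.

Conditioning on the first step gives $(Lg^o)_i=-\nu g^o_i$ for $i\ne o$. Since $g^o_o=1$ is the largest entry of $g^o$, we also have $(Lg^o)_o\geq0$. Hence
$$Lg^o\ge-\nu g^o .\tag{4}$$

### 3.1 An analytic bound

**Proposition 2.** *For every $\nu>0$, we have $\omega(\nu)\le C\ell\,\big(1+\sqrt{\nu/\lambda}\big)$.*

*Proof.* By monotonicity, we may assume that $\gamma=\lambda/(2\nu)$ is at most $1$. Let $g=g^o$ and $W=2\nu(2\nu I+L)^{-1}$. The matrix $W$ is stochastic and self-adjoint, and its spectrum on the orthogonal complement of $\mathbf 1$ lies in $[0,1/(1+\gamma)]$. By (4), $(2\nu I+L)g\ge\nu g$, and so $Wg\le2g$.

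Let $\mathcal C_k$ be the Chebyshev polynomial of degree $k=\lceil\gamma^{-1/2}\log(4/\pi_{\min})\rceil$, and let
$$p(X)=\frac{\mathcal C_k\big(2(1+\gamma)X-1\big)}{\mathcal C_k(1+2\gamma)}=\sum_jp_jX^j .$$
We have $\mathcal C_k(1+2\gamma)\ge\frac12(1+2\sqrt\gamma)^k\ge2/\pi_{\min}$. Thus $p(1)=1$, and $|p|\le\pi_{\min}/2$ on $[0,1/(1+\gamma)]$.

The mean $\bar g=\langle g,\mathbf 1\rangle$ is at least $\pi_{\min}$, so $\|g\|^2\le\bar g\le\bar g^2/\pi_{\min}$. With (2), we obtain $\|p(W)g-\bar g\mathbf 1\|_\infty\le\bar g/2$. Every entry of $p(W)g$ is therefore at least $\pi_{\min}/2$.

The roots of $p$ are positive, so its coefficients alternate in sign. It follows that
$$p(W)g\le\sum_j|p_j|\,2^jg=|p(-2)|\,g\le\mathcal C_k(9)\,g\le18^kg .$$
Hence $\omega(\nu)\le\log(2/\pi_{\min})+k\log18$. $\square$

### 3.2 A geometric bound

The *resistance diameter* $R$ of $P$ is the least number such that
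$$(x_i-x_j)^2\le R\,\mathcal Q(x)\qquad\text{for all }x\in\mathbb R^n\text{ and }i,j\in[n].$$
Taking for $x$ a vector of the canonical basis shows that $R\ge1/\pi_{\min}$. By the Cauchy–Schwarz inequality, $R$ is at most any number $\Lambda$ such that every two agents are joined by a path with $\sum_e1/c_e\le\Lambda$. The argument with disjoint paths in [3, Section 3.2] also gives $R\le2\delta_*/\min_ec_e$, where $\delta_*$ is the normalized diameter defined there and the minimum is over the links.

**Proposition 3.** *For every $\nu>0$, we have $\omega(\nu)\le\sqrt{\nu R}$.*

*Proof.* Let $g=g^o$. We use the inequality $(\log u-\log v)^2\le(u-v)^2/(uv)$ and then (4):
$$\mathcal Q(\log g)\le\frac12\sum_{i\ne j}c_{ij}\frac{(g_i-g_j)^2}{g_ig_j}=-\langle1/g,Lg\rangle\le\nu .$$
The result follows because $\log g_o=0$. $\square$

## 4 An energy inequality for reflected matrices

### 4.1 Combining two Lyapunov functions

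For $s>0$, let
$$\Phi_s(w)=\|w\|^2+s\,\mathcal Q(w).$$
Along an execution with constant masses, the first term is non-increasing. With constant conductances, the second one is. The next lemma describes their sum when both vary.

**Lemma 4.** *Let $M$ be diagonal with $|M_i-1|\le\varepsilon\le a/2$. For all $w,y\in\mathbb R^S$, with $z=My$,*
$$\Phi_s(w-y)\le\Phi_s(w)-2\langle w,z\rangle+\|y\|^2+\frac{2s}a\|z-L_Sw\|^2+\frac{2\varepsilon^2}{as}\|w\|^2 .$$

*Proof.* Since $\|y-z\|\le\varepsilon\|y\|$, we have
$$\|w-y\|^2\le\|w\|^2-2\langle w,z\rangle+\|y\|^2+2\varepsilon\|w\|\,\|y\| .$$
Let $e=z-L_Sw$. By (3) and the inequality $\langle z,y\rangle\ge(1-\varepsilon)\|y\|^2$,
$$\mathcal Q(w-y)=\mathcal Q(w)-2\langle z,y\rangle+2\langle e,y\rangle+\mathcal Q(y)\le\mathcal Q(w)-a\|y\|^2+2\|e\|\,\|y\| .$$
Add $s$ times the second inequality to the first one, and use
$$2\|e\|\,\|y\|\le\frac a2\|y\|^2+\frac2a\|e\|^2,\qquad 2\varepsilon\|w\|\,\|y\|\le\frac{as}2\|y\|^2+\frac{2\varepsilon^2}{as}\|w\|^2.\qquad\square$$

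### 4.2 Reflection in an eigenvector

Let $0<\eta\le a/8$ be a constant that depends only on $a$; its value is fixed in the proof of Proposition 5. In this section we assume that
$$0<\varepsilon,\delta\le\eta,\qquad \varepsilon^2\delta^2/\eta^2\le\nu\le\eta^2,\tag{5}$$
and we set $s=\varepsilon^2/(\eta\nu)$. This choice gives
$$s\delta^2\le\eta,\qquad s\nu\le\eta,\qquad \varepsilon^2/s=\eta\nu,\qquad \|w\|^2\le\Phi_s(w)\le\|w\|^2/\nu .\tag{6}$$

Let $S\ne\emptyset$. We say that a vector $g\geq0$ is a *$\mu$-barrier on $S$* if $g_i>0$ and $(Lg)_i=\mu g_i$ for all $i\in S$. Given such a vector and a fluctuation $A$, the *reflected matrix* is the non-negative matrix
$$B_{ij}=A_{ij}/\rho_i^2\quad(i,j\in S),\qquad\text{where }\rho_i=(Ag)_i/g_i .$$

Its role is the following. Let $x\ge0$ be positive wherever $g$ is, and let $w=g^2/x$, with $w_j=0$ when $g_j=0$. The Cauchy–Schwarz inequality gives $(Ag)_i^2\le(Ax)_i(Aw)_i$, that is,
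$$\frac{g_i^2}{(Ax)_i}\le\frac{(Aw)_i}{\rho_i^2}\qquad(i\in S).\tag{7}$$
Upper bounds on products of reflected matrices thus yield lower bounds on the values of the agents.

**Proposition 5.** *The constant $\eta$ can be chosen so that the following holds under (5). Let $g$ be a $\mu$-barrier on $S$ with $|\mu|\le\nu$, and let $A$ be an $(\varepsilon,\delta)$-fluctuation of $P$. Then $\rho_i\ge1/2$ on $S$, and for every $w\in\mathbb R^S$,*
$$\Phi_s(Bw)\le\Phi_s(w)-a\,\mathcal Q(w)+\Big(4\mu+\frac{a\nu}{40}\Big)\|w\|^2 .$$

*Proof.* Let $q(w)=\mathcal Q(w)+\nu\|w\|^2$, abbreviated to $q$. Suppose that $X$ is self-adjoint on $\mathbb R^S$ and that $|\langle w,Xw\rangle|\le\theta\,q(w)$ for all $w$. Polarization gives $|\langle v,Xw\rangle|\le\theta\sqrt{q(v)q(w)}$. Since $q(v)\le3\|v\|^2$, we obtain
$$\|Xw\|\le\theta\sqrt{3q(w)} .\tag{8}$$

Let $L'w$ be the restriction of $L_{c'}w$ to $S$. We have $|\langle w,(L'-L_S)w\rangle|\le\delta q$, so by (8),
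$$\|(L'-L_S)w\|=O(\delta)\sqrt q,\qquad\|L'w\|=O(1)\sqrt q .\tag{9}$$

Next, let $V_i=(L_{c'}g)_i/g_i$ for $i\in S$, so that $\rho_i=1-V_i/M_i$. Since $(Pg)_i=(1-\mu)g_i$,
$$|V_i-\mu|\le\delta\sum_{j\ne i}P_{ij}(1+g_j/g_i)\le3\delta .$$
Hence $|V_i|\le3\delta+\nu\le4\eta$, and $1/2\le\rho_i\le3/2$.

We need a better estimate on average. For $b=c$, the right-hand side in Proposition 1 equals $\mathcal Q(w)-\mu\|w\|^2$. For $b=c'-c$, its absolute value is at most $\delta$ times this quantity, because $g_ig_j\ge0$. Therefore
$$|\langle w,(V-\mu)w\rangle|\le\delta\,\mathcal Q(w)+\delta\big(\mathcal Q(w)-\mu\|w\|^2\big)\le2\delta q .\tag{10}$$
With (8) and $\nu\|w\|\le\sqrt{\nu q}$, this yields
$$\|Vw\|=O(\delta+\sqrt\nu)\sqrt q .\tag{11}$$

Now let $y=w-Bw$ and $z=My$. From $(Bw)_i=\rho_i^{-2}\big(w_i-(L'w)_i/M_i\big)$ and $M_i(1-\rho_i)=V_i$, we get
$$z_i=\rho_i^{-2}(L'w)_i-(1+\rho_i)\rho_i^{-2}\,V_iw_i .$$
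As $\rho_i=1+O(|V_i|)$, this can be written
$$z=L'w-2Vw+\xi,\qquad|\xi_i|\le C|V_i|\big(|(L'w)_i|+|V_iw_i|\big).$$
By (9) and (11),
$$\|\xi\|=O(\delta+\nu)\sqrt q,\qquad |\langle w,\xi\rangle|\le C\|Vw\|\big(\|L'w\|+\|Vw\|\big)=O(\eta)\,q .$$
Together with (9)–(11), these estimates give
$$\|z-L_Sw\|=O(\delta+\sqrt\nu)\sqrt q,\qquad\langle w,z\rangle=\mathcal Q(w)-2\mu\|w\|^2+O(\eta)\,q .$$
Moreover, (3) gives $\|L_Sw\|^2\le(2-2a)\mathcal Q(w)$, and so
$$\|y\|^2\le(1-\varepsilon)^{-2}\|z\|^2\le(2-2a)\,\mathcal Q(w)+O(\eta)\,q .$$

We substitute these bounds into Lemma 4. By (6), its last two terms are both $O(\eta)\,q$. Thus
$$\Phi_s(Bw)\le\Phi_s(w)-2a\,\mathcal Q(w)+4\mu\|w\|^2+C\eta\big(\mathcal Q(w)+\nu\|w\|^2\big),$$
where $C$ does not depend on $\eta$. It suffices to choose $\eta$ with $C\eta\le a/40$. $\square$

**Corollary 6.** *Assume (5), and let $K=(\nu\pi_{\min})^{-1/2}$. Let $B_1,\dots,B_k$ be the reflected matrices of any $k\geq0$ fluctuations, for the same $\mu$-barrier. For every $w\in\mathbb R^S$,*
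$$\|B_k\cdots B_1w\|_\infty\le\begin{cases}Ke^{3\nu k}\,\|w\|_\infty&\text{if }0\le\mu\le\nu,\\ Ke^{-\nu k}\,\|w\|_\infty&\text{if }\mu=-\nu.\end{cases}$$

*Proof.* In the first case, each factor multiplies $\Phi_s$ by at most $1+5\nu$. In the second case, it multiplies $\Phi_s$ by at most $1-3\nu$, because $3\nu s\le3\eta\le a$. We conclude with (2) and (6). $\square$

## 5 Convergence times on a fixed topology

### 5.1 Upper bounds

**Theorem 7.** *If $\varepsilon$, $\delta$ and $\nu$ satisfy (5), then*
$$T^*(P;\varepsilon,\delta)\le C\,\nu^{-6}\,\pi_{\min}^{-3}\,e^{9\omega(\nu)} .$$

*Proof.* Write $\omega=\omega(\nu)$, and consider an execution with $\min_i x_i(0)=0$ and $\max_i x_i(0)=1$. All the values remain in $[0,1]$. We find an agent whose value decays slowly, and then show that it lifts all the other agents.

*Step 1: a time of small energy.* The vector $\mathbf 1$ is a $0$-barrier on $[n]$, and the corresponding reflected matrices are the $A(t)$ themselves. Proposition 5 gives
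$$\Phi_s(x(t+1))\le\Phi_s(x(t))-a\,\mathcal Q(x(t))+a\nu/40 .$$
We sum over $0\le t<T_1=\lceil40/(a\nu^2)\rceil$ and use $\Phi_s(x(0))\le1/\nu$. This provides a time $t_0<T_1$ with $\mathcal Q(x(t_0))\le\nu/20$. Replacing the execution $x$ by $\mathbf 1-x$ if necessary, we may assume that $\langle x(t_0),\mathbf 1\rangle\ge1/2$.

*Step 2: an agent whose value decays slowly.* Let $U=\{i:x_i(t_0)>1/4\}$ and $f=\max(x(t_0)-1/4,\,0)\in\mathbb R^U$. Then $\|f\|\ge\langle f,\mathbf 1\rangle\ge1/4$ and $\mathcal Q(f)\le\nu/20$. The least eigenvalue $\mu$ of $L_U$ therefore lies in $[0,\nu]$.

Since $\mathcal Q(|g|)\le\mathcal Q(g)$ for every $g$, this eigenvalue has a non-negative eigenvector $g\in\mathbb R^U$. We normalize it so that its largest entry is $g_o=1$. It is a $\mu$-barrier on its support $S\subseteq U$.

The matrices $A(t)$ have positive diagonals, so $x(t)$ is positive on $S$ for all $t\ge t_0$. Let $w(t)=g^2/x(t)\in\mathbb R^S$. Then $w(t_0)\le4$, and (7) reads $w(t)\le B(t)\,w(t-1)$. Corollary 6 yields
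$$1/x_o(t_0+k)\le4Ke^{3\nu k}\qquad\text{for all }k\ge0.\tag{12}$$

*Step 3: lifting the other agents.* We now use $g=g^o$, which is a $(-\nu)$-barrier on $S=[n]\setminus\{o\}$ and satisfies $e^{-\omega}\le g\le1$. Let
$$T_2=\big\lceil\nu^{-1}\log(4Ke^{2\omega})\big\rceil,\qquad\zeta=\frac{\nu\,e^{-2\omega-3\nu T_2}}{128K^2} .$$
The sequence $x(t)+\zeta\mathbf 1$ is also an execution. Let $w(t)=g^2/(x(t)+\zeta\mathbf 1)$, and let $w_S(t)$ be its restriction to $S$. We have $w(t_0)\le1/\zeta$. By (7) and $\rho_i\ge1/2$,
$$w_S(t)\le B(t)\,w_S(t-1)+4\,w_o(t-1)\,\mathbf 1_S ,$$
where $B(t)$ now refers to the new barrier. We iterate this inequality, bound $w_o$ by (12), and apply Corollary 6:
$$\|w_S(t_0+T_2)\|_\infty\le\frac{Ke^{-\nu T_2}}\zeta+16K^2e^{3\nu T_2}\sum_{j\ge0}e^{-\nu j}\le\frac{Ke^{-\nu T_2}}\zeta+\frac{32K^2e^{3\nu T_2}}\nu\le\frac{e^{-2\omega}}{2\zeta} .$$
By (12), the same bound holds for $w_o(t_0+T_2)$. Since $g^2\ge e^{-2\omega}$, we obtain $x_i(t_0+T_2)+\zeta\ge2\zeta$ for every agent $i$.

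Hence $\mathrm N(x(T_1+T_2))\le1-\zeta$. The argument applies from any starting time, so the convergence time is at most $(T_1+T_2)\lceil1/\zeta\rceil$. Finally,
$$T_1+T_2\le C\nu^{-2}Ke^\omega,\qquad 1/\zeta\le C\nu^{-1}K^5e^{8\omega},$$
and the theorem follows. $\square$

**Corollary 8.** *If $0<\varepsilon,\delta\le\eta$, then*
$$T^*(P;\varepsilon,\delta)\le CR^9e^{C\varepsilon\delta\sqrt R}\qquad\text{and}\qquad T^*(P;\varepsilon,\delta)\le C\lambda^{-6}\pi_{\min}^{-C(1+\varepsilon\delta/\sqrt\lambda)} .$$

*Proof.* For the first bound, take $\nu=\max(\varepsilon^2\delta^2/\eta^2,\ \eta^2/R)$, and use Proposition 3 and $R\ge1/\pi_{\min}$. For the second one, take $\nu=\max(\varepsilon^2\delta^2/\eta^2,\ \eta^2\lambda/2)$ and use Proposition 2. $\square$

### 5.2 A lower bound for every network

**Theorem 9.** *If $0<\varepsilon,\delta\le a/2$, then $P$ has two $(\varepsilon,\delta)$-fluctuations $A^+$ and $A^-$ whose alternation has a convergence time*
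$$T\ge\frac{\pi_{\min}}{25}\,e^{\varepsilon\delta D/3}.$$

*Proof.* We prescribe a measure of period two with a deep valley, and then solve for the masses and the conductances.

Let $v$ and $v'$ be two agents at distance $D$, let $\varphi_i$ be the distance from $v$ to $i$, and let $k=\lfloor D/2\rfloor$. Set
$$\theta=\frac\varepsilon3,\qquad\gamma=\frac{1+\theta\delta}{1-\theta\delta}\le2,\qquad g_i=\gamma^{|\varphi_i-k|},\qquad\sigma_i=(-1)^{\varphi_i},\qquad h_i^\pm=g_i(1\pm\theta\sigma_i).$$
For each link $(i,j)$ with $i\ne j$, let
$$u_{ij}=\theta\sigma_i(g_i+g_j),\qquad\beta_{ij}=\frac{g_i-g_j}{u_{ij}},\qquad c^\pm_{ij}=c_{ij}(1\mp\beta_{ij}).$$

If $\varphi_i=\varphi_j$, then $\beta_{ij}=0$ and $h^\pm_i=h^\pm_j$. Otherwise $\sigma_j=-\sigma_i$, so that $\beta_{ij}=\beta_{ji}$, $|\beta_{ij}|=\delta$, and $h_i^\pm-h_j^\pm=(\beta_{ij}\pm1)u_{ij}$. In the latter case,
$$c_{ij}^\pm(h_i^\pm-h_j^\pm)=\pm c_{ij}(1-\delta^2)\,u_{ij}.$$
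We may therefore define
$$F_i=\sum_{j\neq i}c^+_{ij}(h_i^+-h_j^+)=-\sum_{j\neq i}c^-_{ij}(h_i^--h_j^-),$$
and we have $|F_i|\le3\theta\pi_ig_i$. Let
$$p_i^\pm=\pi_ig_i\pm F_i/2,\qquad m_i^\pm=p_i^\pm/h_i^\pm .$$
Then $|m_i^\pm/\pi_i-1|\le\frac52\theta/(1-\theta)\le\varepsilon$, so the pairs $(m^\pm,c^\pm)$ define two $(\varepsilon,\delta)$-fluctuations $A^\pm$. For $i\ne j$ we have $p_i^\pm A^\pm_{ij}=h_i^\pm c^\pm_{ij}$. Viewing $p^\pm$ as row vectors, we deduce that
$$p^+A^+=p^+-F=p^-,\qquad p^-A^-=p^-+F=p^+ .$$

Let $A(t)=A^+$ and $p(t)=p^+$ for even $t$, and let $A(t)=A^-$ and $p(t)=p^-$ for odd $t$. Then $p(t)A(t)=p(t-1)$. Let $S=\{i:\varphi_i\le k\}$, and let $x(0)$ be the indicator vector of the complement of $S$. The value $x_i(T)$ is the probability that the chain started at $i$, with successive matrices $A(T),\dots,A(1)$, ends outside $S$.

Start this chain from the measure $p(T)$. At any given step, the measure of the trajectories that leave $S$ is $\sum_{i\in S,\,j\notin S}h_i^\pm c^\pm_{ij}$. This is at most $2$, because only agents with $\varphi_i=k$ contribute. Similarly, the measure of the trajectories that enter $S$ at a given step is at most $4$. It follows that
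$$p_v(T)\,x_v(T)\le2T,\qquad p_{v'}(T)\,\big(1-x_{v'}(T)\big)\le4T .$$
Both $p_v(T)$ and $p_{v'}(T)$ are at least $\pi_{\min}\gamma^k/2$. Thus $\mathrm N(x(T))\le1/2$ requires $T\ge\pi_{\min}\gamma^k/24$. We conclude with $\gamma^k\ge e^{\varepsilon\delta(D-1)/3}$ and $\varepsilon\delta\le1/16$. $\square$

Corollary 8 and Theorem 9 together prove (1).

## 6 Convergence times on a time-varying topology

We now drop the reference matrix $P$ and keep only a positive probability vector $\pi$. For an irreducible stochastic matrix $A$ with Perron vector $\pi_A$, let $\lambda(A)$ be the largest number such that $\langle x,x-Ax\rangle_{\pi_A}\ge\lambda(A)\operatorname{Var}_{\pi_A}(x)$ for all $x$. This is the spectral gap when $A$ is reversible.

### 6.1 An upper bound

**Proposition 10.** *Let the matrices $A(t)$ be irreducible, with diagonal entries at least $a$ and with $\lambda(A(t))\ge\lambda>0$. Assume that their Perron vectors satisfy $|\pi_i(t)/\pi_i-1|\le\varepsilon\le a/2$. Then the convergence time is at most $C\lambda^{-1}\pi_{\min}^{-C(1+\varepsilon^2/\lambda)}$.*

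*Proof.* For $A=A(t)$, let $M=\operatorname{diag}(\pi_i(t)/\pi_i)$ and $\bar A=I-M(I-A)$. The matrix $\bar A$ is stochastic, has Perron vector $\pi$, and has diagonal entries at least $a/2$. Hence, for $x$ orthogonal to $\mathbf 1$,
$$\|\bar Ax\|^2\le\|x\|^2-a\langle x,x-\bar Ax\rangle\le(1-a\lambda/2)\,\|x\|^2 .$$
The first inequality follows by expanding $\bar A=\frac a2I+(1-\frac a2)A'$, where $A'$ is a contraction for $\|\cdot\|$.

Let $k=\lceil4\log(2/\pi_{\min})/(a\lambda)\rceil$. Let $\Pi$ be a product of $k$ consecutive matrices $A(t)$, and let $\bar\Pi$ be the corresponding product of the $\bar A(t)$. Applying the last inequality to the columns of $\bar\Pi$ and using (2), we get $\bar\Pi_{ij}\ge\pi_j/2$.

The matrices $A$ and $\bar A$ have the same support, and
$$\sum_{j:\,A_{ij}>0}\frac{\bar A_{ij}^2}{A_{ij}}=1+(M_i-1)^2\,\frac{1-A_{ii}}{A_{ii}}\le1+\frac{\varepsilon^2}a .$$
The Cauchy–Schwarz inequality, applied to the sum over paths that defines $\bar\Pi_{ij}$, gives $\bar\Pi_{ij}^2\le e^{k\varepsilon^2/a}\,\Pi_{ij}$. All the rows of $\Pi$ therefore dominate a common non-negative vector of total mass at least $\zeta=\pi_{\min}e^{-k\varepsilon^2/a}/4$. The convergence time is at most $k\lceil1/\zeta\rceil$. $\square$

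### 6.2 A lower bound

Corollary 8 might suggest that the exponent $\varepsilon^2/\lambda$ can be lowered to $\varepsilon/\sqrt\lambda$. This is false once links are rewired.

**Theorem 11.** *Let $n\ge4$ be even and $0<\varepsilon\le1/12$. There is a sequence of reversible matrices on $n$ agents with diagonal entries at least $1/6$, spectral gaps at least $\lambda=1/(9n)$, and Perron vectors within a factor $1\pm\varepsilon$ of the uniform vector, whose convergence time is at least*
$$\tfrac1{10}\,e^{\varepsilon^2n/22}=\tfrac1{10}\,e^{\varepsilon^2/(198\lambda)} .$$

*Proof.* The network is a two-star whose centers change at every step, as in [12], together with a matching. The matching restores the value of each former center before it serves again.

*Construction.* The agents form two identical halves of size $N=n/2$, each identified with $\mathbb Z/N\mathbb Z$. At step $t$, we label the agents of a half by the integers of
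$$W_t=\{k:1\le k+t\le N\},$$
and we call $k+t$ the *age* of $k$. The *center* is the agent of age $N$. At step $t+1$, this agent has label $-t$ and age $1$, while all the other agents keep their labels.

Let $r=\lceil5/\varepsilon\rceil$ and $e_t(k)=(-1)^{\lfloor k/r\rfloor+t}$. The *partner* of $k$ at step $t$ is $k+re_t(k)$; this relation is symmetric. The mass of $k$ is $1$ if $e_t(k)=1$, and $1+\varepsilon$ otherwise. The conductances are the sum of the following three contributions:

- $(1+\varepsilon)/(2+\varepsilon)$ between two partners that both lie in $W_t$;
- $1/(8N)$ between each center and every other agent of its half;
- $1/8$ between the two centers.

An off-diagonal entry of $A(t)$ is the conductance divided by the mass of its row. The conditions on the diagonal and on the Perron vector are immediate.

Let $o$ and $o'$ be the centers, and let $o(i)$ be the center of the half of $i$. Writing $m_i$ for the masses and $c_{ij}$ for the conductances, we have
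$$\sum_im_i(x_i-x_o)^2\le2(1+\varepsilon)\Big(\sum_i(x_i-x_{o(i)})^2+N(x_o-x_{o'})^2\Big)\le18N\sum_{i<j}c_{ij}(x_i-x_j)^2 .$$
Hence the spectral gap is at least $1/(18N)=\lambda$.

*A travelling upper bound.* Let $q=(1+\varepsilon)^{-1/2}$, and define
$$U_k(t)=q^{(k+t)/r+e_t(k)/2-2},\qquad\zeta=q^{N/r-9/2}.$$
If $e_t(k)=1$, then $U_k(t)=U_{k+r}(t)$. Since $e_{t-1}=-e_t$, we also have
$$\frac{U_k(t-1)+(1+\varepsilon)\,U_{k+r}(t-1)}{2+\varepsilon}=q^{-1/r}\,\frac{2\sqrt{1+\varepsilon}}{2+\varepsilon}\,U_k(t)\le U_k(t).\tag{13}$$
To check the last inequality, let $u=\log(1+\varepsilon)\ge0.95\,\varepsilon$. The factor in front of $U_k(t)$ equals $e^{u/(2r)}/\cosh(u/2)$, and $u/(2r)\le u^2/9\le\log\cosh(u/2)$.

Let the initial values be $0$ in the first half and $1$ in the second one. We claim that, in the first half,
$$x_k(t)\le U_k(t)+t\zeta\qquad\text{for all }t\ge0\text{ and }k\in W_{t+1}.$$
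This is clear for $t=0$. Let $t\ge1$, and note that $U_j(t-1)\le\zeta$ whenever $j+t>N-2r$. There are three cases.

1. If $0\le k+t\le r$, then $U_k(t)\ge1$ and there is nothing to prove. This case covers the former center.
2. If $r<k+t\le N-r$, the partner of $k$ lies in $W_t$. The $k$-th entry of $A(t)U(t-1)$ is the weighted average in (13) for this pair, plus a non-negative multiple, at most $1$, of $U_{N-t}(t-1)-U_k(t-1)$. It is thus at most $U_k(t)+\zeta$.
3. If $N-r<k+t<N$, then $k$ and all its neighbors belong to the first half and have age greater than $N-2r$. The $k$-th entry of $A(t)U(t-1)$ is thus at most $\zeta$.

In the last two cases, the claim follows from the induction hypothesis because $A(t)$ is stochastic.

At time $T$, the next center of the first half therefore has value at most $(T+1)\zeta$. By symmetry, the next center of the second half has value at least $1-(T+1)\zeta$. So $\mathrm N(x(T))\le1/2$ requires $T\ge1/(8\zeta)$. Since $r\le5.1/\varepsilon$, we have $1/\zeta\ge0.8\,e^{\varepsilon^2N/11}$, which completes the proof. $\square$

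## 7 Bounds for specific communication graphs

We apply the results of Section 5, with $0<\varepsilon,\delta\le\eta$, and write $T^*=T^*(P;\varepsilon,\delta)$. For the EqualNeighbor algorithm, every node has a self-loop and $P_{ij}=1/d_i$ on the links, where the degree $d_i$ counts the loop.

**Lazy Metropolis on any connected graph.** Here $a=1/2$, $\pi$ is uniform, and $c_{ij}\ge1/(2n\max(d_i,d_j))$ on the links. Along a geodesic, the sum of the terms $\max(d_i,d_j)$ is at most $4n$ [3, Section 6.2]. Hence $R\le8n^2$, and
$$T^*\le n^{C}e^{C\varepsilon\delta n}.$$
By Theorem 9, the exponent $\varepsilon\delta n$ has the right order on every graph of diameter $\Theta(n)$, such as the ring or the barbell. In particular, the first bound of Corollary 8 is tight in the sense of Section 1.2.

**Torus.** Consider the EqualNeighbor algorithm on a torus of fixed dimension $d$, with sides at least $3$, so that $a=1/(2d+1)$. The chain is a projection of the corresponding walk on $\mathbb Z^d$. The Gaussian lower bound for that walk [5, Theorem 5.1] provides a constant $C_0$ such that
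$$P^k_{ij}\ge(C_0k)^{-d/2}e^{-C_0D^2/k}\qquad\text{for all }i,j\text{ and all }k\ge C_0D .$$
Moreover, $g^o_i\ge(1+\nu)^{-k}P^k_{io}$ for every $k$. Taking $\nu=\max(\varepsilon^2\delta^2/\eta^2,\ \eta^2/D^2)$ and $k=\lceil C_0D/\sqrt\nu\rceil$ gives $\omega(\nu)=O(\varepsilon\delta D+\log n)$. Theorems 7 and 9 then yield
$$\frac1{25n}\,e^{\varepsilon\delta D/3}\le T^*\le n^Ce^{C\varepsilon\delta D}.$$

**Vertex-transitive graphs.** For the EqualNeighbor algorithm on a connected vertex-transitive graph of bounded degree, we have $\lambda\ge1/(CD^2)$ [8, Theorem 13.26]. Therefore
$$\varepsilon\delta D/3-\log(25n)\le\log T^*\le C(1+\varepsilon\delta D)\log n .$$

**Biased path.** On $\{0,\dots,D\}$, let $P_{i,i-1}=e^\beta/8$ and $P_{i,i+1}=e^{-\beta}/8$, with the remaining weight on the diagonal. Assume that $0<\beta\le1/3$ and $D\ge\beta^{-1}\log(1/\beta)$. Then $\pi_i$ is proportional to $e^{-2\beta i}$, so $\ell=\Theta(\beta D)$ and $\ell\ge2\log(1/\beta)$. The explicit spectrum of this chain gives $\lambda=\Theta(\beta^2+D^{-2})=\Theta(\beta^2)$.

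Thus $D=\Theta(\ell/\sqrt\lambda)$. As soon as $\varepsilon\delta/\sqrt\lambda$ exceeds a sufficiently large constant, (1) gives
$$T^*=\pi_{\min}^{-\Theta(\varepsilon\delta/\sqrt\lambda)} .$$
The second bound of Corollary 8 is therefore tight, including its factor $\log(1/\pi_{\min})$ in the exponent.

**Time-dependent edge weights.** We end with the model of [15, Section 5]. Let $G$ be a connected graph with self-loops and degrees at most $\Delta$, and take $a=1/\Delta$. Let
$$A_{ij}(t)=\frac{w_{ij}(t)}{\sum_kw_{ik}(t)},$$
where the symmetric weights of the edges and loops vary arbitrarily in $[1-\varepsilon,1+\varepsilon]$, with $\varepsilon\le\eta$.

These matrices are $(\varepsilon,\varepsilon)$-fluctuations of the EqualNeighbor matrix, for which $R\le\Delta nD$. Conversely, every $(\varepsilon',\varepsilon')$-fluctuation with $\varepsilon'=\varepsilon/(2\Delta)$ has this form, since its masses then determine loop weights in $[1-\varepsilon,1+\varepsilon]$. The worst convergence time thus lies between
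$$n^{-C}e^{\varepsilon^2D/C}\qquad\text{and}\qquad n^Ce^{C\varepsilon^2\sqrt{nD}} .$$

The contraction coefficient of a stochastic matrix for $\mathrm N$ is the largest total variation distance between its rows. The same bounds therefore hold for the worst-case total variation merging time at distance $1/2$. On the path, this merging time is $e^{\Theta(\varepsilon^2n)}$ up to polynomial factors.
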